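# Testing conditional independence under isotonicity when the order is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional independence $X\perp\!\!\!\perp Y\mid Z$ can be tested when $X$ is stochastically increasing in $Z$ for a known order. We study an unknown order, given for instance by an unknown linear score of $Z\in\mathbb R^d$. We construct two tests that are valid in finite samples, with no condition on the link or on the law of $(Y,Z)$. For polynomially growing $d$ and Gaussian linear alternatives, we then determine the smallest detectable coefficient. It is $n^{-1/2}+d/n$ up to logarithms, and oracle power is attained when $d\log^3n=o(\sqrt n)$. For tests that run in polynomial time it is $\sqrt{d/n}$ up to subpolynomial factors, where the lower bound assumes the hardness of continuous learning with errors.

## 1 Introduction

Let $(X_i,Y_i,Z_i)_{i\in[n]}$ be independent draws from an unknown law $P$, with $X$ and $Y$ real, and suppose that we wish to test

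$$H_0^{\rm CI}:\ X\perp\!\!\!\perp Y\mid Z .$$

For continuous $Z$, a test that has level $\alpha$ over this whole null has power at most $\alpha$ (Shah and Peters, 2020). Hore, Soloff, Barber and Samworth (2025) found that a shape constraint removes the obstruction. If $X$ is stochastically increasing in $Z$, then swapping $X$ values within pairs ordered by $Z$ gives a valid test, and for real $Z$ it detects effects of order $n^{-1/2}$.

They also point out that a binary $X$ is always stochastically increasing in its own propensity score. The substantive assumption is therefore that the analyst knows the order. With $d$ covariates, the analyst can:

(a) use the coordinatewise order, under which two points with independent continuous coordinates are comparable with probability only $2^{1-d}$;

(b) fix a risk score in advance, which presumes that the weights of the covariates are known; or

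(c) learn the score, in which case pairs may be misordered and the guarantee is lost.

We show that validity can be restored in case (c), and we determine the cost.

### 1.1 Our contribution

Let $\mathcal T$ be a class of measurable scores $\tau:\mathcal Z\to\mathbb R$.

**Assumption 1** (Isotonicity in an unknown score). *There is some $\tau\in\mathcal T$ such that $\tau(z)\le\tau(z')$ implies $P\{X\ge x\mid z\}\le P\{X\ge x\mid z'\}$ for all $x$.*

Our null hypothesis is

$$H_0^{\mathcal T}:\ X\perp\!\!\!\perp Y\mid Z,\text{ and Assumption 1 holds.}\tag{1}$$

We write $H_0^{\rm lin}$ when $\mathcal T$ consists of the linear scores $z\mapsto\theta^\top z$ on $\mathbb R^d$. This null contains the linear, logistic, probit, Poisson, proportional hazards and transformation models for $X\mid Z$, with no need to specify a link. It places no restriction on $(Y,Z)$.

Fix $\alpha\in(0,1/2]$, and call a test $\phi$ *valid* if its rejection probability is at most $\alpha$ throughout the null. As benchmark alternatives we use the laws $P_{\theta,\beta}$ given by

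$$X=\theta^\top Z+\beta Y+\zeta,\qquad Z\sim\mathcal N(0,I_d),\quad Y\sim\mathrm{Unif}\{\pm1\},\quad\zeta\sim\mathcal N(0,1),\tag{2}$$

with $Z,Y,\zeta$ independent. Put $\mathrm{Pow}(\phi,\beta)=\inf_{1/2\le\|\theta\|\le2}\mathbb E_{P_{\theta,\beta}}[\phi]$.

**Theorem 1.** *Let $d=\lceil n^a\rceil$ and $\beta=n^{-r}$, for rational $a\in(0,1)$ and $r>0$, and consider valid tests of $H_0^{\rm lin}$ as $n\to\infty$.*

*(i) If $r<\min\{1/2,1-a\}$, some test has $\mathrm{Pow}\to1$. If $r>\min\{1/2,1-a\}$, every test has $\mathrm{Pow}\le\alpha+o(1)$.*

*(ii) If $r<(1-a)/2$, some polynomial-time test has $\mathrm{Pow}\to1$. If $r>(1-a)/2$ and continuous learning with errors is hard (Assumption 2), every polynomial-time test has $\mathrm{Pow}\le\alpha+o(1)$.*

Thus not knowing the order is statistically free up to $d\approx\sqrt n$, and no further. In polynomial time it costs a factor of about $\sqrt d$ for every $a$.

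The upper bound in (i) holds well beyond the benchmark. It covers partially linear models with bounded $Y$ and sub-Gaussian tails, and allows arbitrary covariates, discontinuous links and general classes $\mathcal T$ (Theorem 4).

**Remark 1.** *Both of our tests are valid at every sample size, but their constants are conservative, and we offer them to establish what is possible. The first takes time exponential in $d$. The power of the second is proved only for Gaussian covariates and links with bounded slope.*

### 1.2 Background: index models, debiasing and computation

Inference in monotone index models goes back to the rank estimator of Han (1987). Fan, Han, Li and Zhou (2020) analyze such estimators in growing dimension under smoothness conditions. Their normal approximations often need much more than $d^2/n\to0$. Rosen and Ura (2025) give finite-sample tests for a hypothesized coefficient vector in a binary response model. In our problem the entire index is a nuisance parameter.

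The statistic in Section 2 is a residual balancing statistic with a localized error class, as in Hirshberg and Wager (2021). The explicit allowance for bias is in the spirit of Armstrong and Kolesár (2018). What we add there is a finite-sample calibration over (1).

The main new arguments are the lower bounds and the polynomial-time test. Perturbing two nuisance functions together is a device of Robins et al. (2009). Bruna, Regev, Song and Tang (2021) introduced continuous learning with errors, and Song, Zadik and Bruna (2021) used it to show that periodic links are hard to learn. Our handling of Gaussian side information borrows an idea from lattice cryptography (Kim, Lee, Seo and Song, 2023). The gaps found by Damian et al. (2024) concern links for which the index itself is hard to estimate. In our hard instances, least squares estimates the index at the usual rate. Xie and Huang (2026) study computational barriers for functionals in sparse linear regression.

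The polynomial-time test stratifies on a fitted score and then checks covariate balance, following Rosenbaum and Rubin (1984). Replacing distributional assumptions by checks on the sample is the viewpoint of testable learning (Rubinfeld and Vasilyan, 2023). One of our checks is a fourth-moment certificate of the kind used by Barak et al. (2012).

**Notation.** Boldface denotes the full sample, $\|\cdot\|$ the Euclidean norm and $\circ$ the entrywise product. We write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$.

## 2 Methodology

We measure the size of $\mathcal T$ by the number of orderings that it generates. Suppose that for each $\mathbf Z$ we have a set $\Pi$ of at most $e^V$ permutations such that every $\tau\in\mathcal T$ satisfies $\tau(Z_{\pi(1)})\le\dots\le\tau(Z_{\pi(n)})$ for some $\pi\in\Pi$.

A known score has $V=0$. For linear scores, the hyperplanes $\{\theta:\theta^\top(Z_i-Z_j)=0\}$ cut $\mathbb R^d$ into at most $\{\binom n2+1\}^d$ cells, and one permutation serves the closure of each cell. So we may take $V=2d\log n$. For linear scores with at most $k$ nonzero coefficients, we may take $V=k\log d+2k\log n$.

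Let $n\ge2$. Fix $K,b>0$ and $\gamma\in(0,1)$, and set

$$M=\lceil n^{1/3}\rceil,\qquad\lambda^2=4V+4M\log(n+1)+2\log(1/\gamma),\qquad\Delta=bK(4\lambda^2+2\gamma^{-3/2}).$$

Let $\tilde X_i$ be $X_i$ clipped to $[-K,K]$. Under the null, the conditional mean of $\tilde{\mathbf X}$ lies in

$$\mathcal F=\{f\in[-K,K]^n:\ f_{\pi(1)}\le\dots\le f_{\pi(n)}\text{ for some }\pi\in\Pi\}.$$

The test has three steps.

1. Using only $\mathbf Y$ and $\mathbf Z$, choose $w\in\mathbb R^n$ to maximize $\langle w,\mathbf Y\rangle$ subject to $\|w\|\le1$, $\|w\|_\infty\le b$ and
$$\langle w,f-f'\rangle\le b\lambda\,(\|f-f'\|+K\lambda)\quad\text{for all }f,f'\in\mathcal F.\tag{3}$$

2. Compute a least squares fit $\hat f\in\operatorname{argmin}_{f\in\mathcal F}\|\tilde{\mathbf X}-f\|$.

3. With $T=\langle w,\tilde{\mathbf X}-\hat f\rangle$ and $\hat\sigma=\|w\circ(\tilde{\mathbf X}-\hat f)\|$, report
$$p=3\gamma+\bar\Phi\Big(\frac{T-\Delta}{\hat\sigma+\Delta}\Big).\tag{4}$$

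A matching protects against the monotone functions of a single order. Constraint (3) instead balances the weights against all candidate orders at once. No sample splitting is used.

### 2.1 Validity

**Theorem 2.** *Under $H_0^{\mathcal T}$, $\mathbb P\{p\le\alpha\mid\mathbf Y,\mathbf Z\}\le\alpha$ for every $n\ge2$ and $\alpha\in(0,1/2]$.*

We need one uniform bound. It controls $\hat f$ here, and later shows that (3) leaves room for useful weights.

**Lemma 3.** *Fix $\mathbf Z$. Let $\xi_1,\dots,\xi_n$ be independent, with $\mathbb Ee^{t\xi_i}\le e^{t^2\nu^2/2}$ for all $t$. With probability at least $1-\gamma$,*
$$\langle\xi,f-f'\rangle\le\nu\lambda\,(\|f-f'\|+K\lambda)\quad\text{for all }f,f'\in\mathcal F.$$

*Proof.* For $u\in[0,1)$ define
$$f_i^u=-K+\frac{2K}M\Big\lfloor\frac{M(f_i+K)}{2K}+u\Big\rfloor .$$
Then $f^u\in\mathcal F$ takes values in a fixed grid of $M+1$ points, and $\int_0^1f^u\,du=f$. There are at most $e^V(n+1)^M$ such grid vectors. A union bound over pairs of them shows that, with probability at least $1-\gamma$, we have $\langle\xi,f^u-f'^u\rangle\le\nu\lambda\|f^u-f'^u\|$ for all $f,f',u$. Moreover $\|f^u-f'^u\|\le\|f-f'\|+2K\sqrt n/M$, and $2\sqrt n/M\le2\sqrt M\le\lambda$. Integrate over $u$. $\square$

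*Proof of Theorem 2.* Condition on $(\mathbf Y,\mathbf Z)$. We may assume $\alpha>3\gamma$, since otherwise the test never rejects. Put $z=\bar\Phi^{-1}(\alpha-3\gamma)>0$.

Let $f\in\mathcal F$ be the mean of $\tilde{\mathbf X}$, and let $\xi=\tilde{\mathbf X}-f$. Write $S=\langle w,\xi\rangle$ and $\sigma_w^2=\operatorname{Var}(S)$. The terms $w_i\xi_i$ are independent, centered and bounded by $2bK$.

By Hoeffding's lemma, Lemma 3 applies with $\nu=K$. On its event, the optimality of $\hat f$ gives
$$\|\hat f-f\|^2\le2\langle\xi,\hat f-f\rangle\le2K\lambda(\|\hat f-f\|+K\lambda),$$
so $\|\hat f-f\|\le3K\lambda$. By (3), $T\le S+4bK\lambda^2$.

Next, $\|w\circ\xi\|^2$ has mean $\sigma_w^2$ and variance at most $4b^2K^2\sigma_w^2$. By Chebyshev's inequality, with probability at least $1-\gamma$ we have $\|w\circ\xi\|^2\ge\sigma_w^2-2bK\gamma^{-1/2}\sigma_w$. On both events,
$$\sigma_w\le\|w\circ\xi\|+2bK\gamma^{-1/2}\le\hat\sigma+3bK\lambda+2bK\gamma^{-1/2}\le\hat\sigma+\Delta .$$

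Rejection means $T\ge\Delta+z(\hat\sigma+\Delta)$. On both events it therefore forces
$$S\ge z\sigma_w+2bK\gamma^{-3/2}.\tag{5}$$
If $\sigma_w<2bK/\gamma$, then (5) has probability at most $\gamma$ by Chebyshev's inequality. Otherwise the Berry–Esseen theorem, with the constant $0.56$ of Shevtsova (2010), bounds its probability by $\bar\Phi(z)+1.12\,bK/\sigma_w\le\alpha-2\gamma$. Adding the two exceptional events completes the proof. $\square$

## 3 Power analysis

We study the partially linear model

$$X=\mu(Z)+\beta Y+\zeta,\qquad\mu(z)=g(\tau(z)),\tag{6}$$

where $\tau\in\mathcal T$, $g$ is nondecreasing, and $\zeta$ is independent of $(Y,Z)$. The noise has a fixed sub-Gaussian law with mean zero and variance $\sigma^2>0$. Everything else may change with $n$. Write $v_Y=\mathbb E[\operatorname{Var}(Y\mid Z)]$.

### 3.1 Oracle power without knowledge of the order

**Theorem 4.** *In model (6), suppose that $|Y|\le1$, that $0\le\beta\le1$, that $v_Y$ is bounded away from zero, and that $\mu(Z)$ has bounded sub-Gaussian norm. Use (4) with $K=\log n$, $b=n^{-1/2}\log n$ and $\gamma=n^{-1/5}$.*

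*(i) If $\beta\big/\big(n^{-1/2}+n^{-1}V\log^2n\big)\to\infty$, then $\mathbb P\{p\le\alpha\}\to1$.*

*(ii) If $V\log^2n=o(\sqrt n)$, then*
$$\mathbb P\{p\le\alpha\}\ge\Phi\Big(\frac{\beta\sqrt{nv_Y}}{\sigma}-\bar\Phi^{-1}(\alpha)\Big)-o(1).\tag{7}$$

The proof is in Appendix A.1. No smoothness of $g$ or of $Y\mid Z$ is required.

When $\zeta$ is Gaussian and $\mathbb E[Y\mid Z]=0$, the right side of (7) is the asymptotic power of the Neyman–Pearson test that knows $\mu$, so it cannot be improved in general. It is also the power that Hore et al. (2025) obtain by cross-bin matching when the order is known and $Y\mid Z$ is smooth and symmetric.

### 3.2 Hardness of testing the null $H_0^{\rm lin}$

Both of our lower bounds use the same construction. The data locate $\theta$ only to within about $\sqrt{d/n}$. A monotone link can carry a small oscillation whose period is shorter than this, and the phase of that oscillation at $Z_i$ is then unknown. If $Y$ depends on the same phase, the phase acts as a hidden confounder.

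Write $\mathrm c(x)=\cos(2\pi x)$. For $\Gamma>0$ and $\kappa\in(0,1/2]$, draw independently

- $s\sim\mathcal N(0,\Gamma^2I_d/d)$;
- $Z_i\sim\mathcal N(0,I_d)$ and $U_i\sim\mathrm{Unif}[0,1)$, for $i\in[n]$;
- $e_i$ and $e_i'$ with density $1+2\kappa\,\mathrm c(x)$ on $[0,1)$, for $i\in[n]$.

In the *hidden phase problem* we observe $(Z_i,B_i,B_i')_{i\in[n]}$, where
$$B_i=\varphi_i+e_i,\qquad B_i'=\varphi_i+e_i'\pmod 1 .$$
We must decide between the *planted* case $\varphi_i=s^\top Z_i$ and the *unplanted* case $\varphi_i=U_i$.

**Lemma 5.** *Suppose that $d\le n$, $d\to\infty$, and*
$$0\le\beta\le\frac{\kappa}{320}\min\Big\{\frac{\kappa}{\sqrt{\log n}},\ \frac{\sqrt{d/n}}{\Gamma}\Big\}.\tag{8}$$
*There is a randomized polynomial-time map from hidden phase data to $(\mathbf X,\mathbf Y,\mathbf Z)$ with the following property. Applied to its output, any valid test $\phi$ of $H_0^{\rm lin}$ rejects with probability at most $\alpha+o(1)$ in the planted case, and at least $\mathrm{Pow}(\phi,\beta)-o(1)$ in the unplanted case.*

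The proof is in Appendix A.2. The null laws used there have standard Gaussian covariates, and $\mathbb E[X\mid Z]$ is a function of $\theta^\top Z$ with slope in $[1/2,3/2]$. Imposing these further conditions on the null would therefore not help.

**Theorem 6.** *Suppose that $d\le n$ and $d\to\infty$. If $\beta\ge0$ satisfies either $\beta=o(n^{-1/2})$ or $\beta\le10^{-5}d/(n\sqrt{\log n})$, then every valid test of $H_0^{\rm lin}$ has $\mathrm{Pow}(\phi,\beta)\le\alpha+o(1)$.*

*Proof.* The law $P_{\theta,0}$ is in the null, and $\mathrm{KL}(P_{\theta,\beta}^n\|P_{\theta,0}^n)=n\beta^2/2$. This settles the first case.

In the second case take $\kappa^2=d/(288n)$ and $\Gamma^2=\log n$, so that (8) holds. By Lemma 5, it suffices to show that the $\chi^2$ divergence of the planted law from the unplanted law tends to zero.

The unplanted density of $(B_i,B_i')$ is $q(x,x')=1+2\kappa^2\mathrm c(x-x')\ge1/2$. The density given a phase $\varphi$ is
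$$q_\varphi=q+2\kappa\{\mathrm c(x-\varphi)+\mathrm c(x'-\varphi)\}+2\kappa^2\mathrm c(x+x'-2\varphi).$$
Write $q_\varphi-q=\sum_{j=\pm1,\pm2}\psi_je^{-2\pi\mathrm ij\varphi}$, where $\psi_{-j}=\bar\psi_j$. Shifting both $x$ and $x'$ by $u$ leaves $q$ unchanged and multiplies $\psi_j$ by $e^{2\pi\mathrm iju}$. The $\psi_j$ are therefore orthogonal with weight $1/q$, and
$$\int\frac{q_\varphi q_{\varphi'}}q=1+a_1\mathrm c(\varphi-\varphi')+a_2\mathrm c(2\varphi-2\varphi'),\qquad a_1,a_2\ge0 .$$
Taking $\varphi=\varphi'$ gives $a_1+a_2\le2(4\kappa^2+2\kappa^4)\le9\kappa^2$.

Let $s'$ be an independent copy of $s$. Since $\mathbb E\,\mathrm c(v^\top Z)=e^{-2\pi^2\|v\|^2}$ for fixed $v$,
$$1+\chi^2\le\mathbb E\big(1+9\kappa^2e^{-2\pi^2\|s-s'\|^2}\big)^n\le\mathbb E\exp\Big(\frac d{32}e^{-2\pi^2\|s-s'\|^2}\Big).$$
The Chernoff bound gives $\mathbb P\{\|s-s'\|^2\le\Gamma^2\}=\mathbb P\{\chi^2_d\le d/2\}\le e^{-d/16}$. Hence
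$$1+\chi^2\le\exp(dn^{-2\pi^2}/32)+e^{-d/32}\to1.\qquad\square$$

## 4 Polynomial-time tests

We describe algorithms with real numbers, but measure running time in bit operations, so a test reads polynomially many digits of its input. Our reductions use only linear algebra and sampling from explicit univariate densities. Any polynomial number of digits of their output can be computed correctly with probability $1-o(1)$.

### 4.1 A computational barrier

**Assumption 2** (Hardness of continuous learning with errors). *Fix any rational $\delta\in(0,1)$ and let $d_0=\lceil n^\delta\rceil$. Independently, let $u$ be uniform on the unit sphere of $\mathbb R^{d_0}$, $Z_i\sim\mathcal N(0,I_{d_0})$ and $\varepsilon_i\sim\mathcal N(0,n^{-4})$. No randomized polynomial-time algorithm distinguishes*
$$\big(Z_i,\ \sqrt{d_0}\,u^\top Z_i+\varepsilon_i\bmod1\big)_{i\in[n]}\quad\text{from}\quad(Z_i,U_i)_{i\in[n]}$$
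*with nonvanishing advantage, where the $U_i$ are independent and uniform on $[0,1)$.*

Bruna et al. (2021) show that an efficient solution of this problem would give an efficient quantum algorithm for approximating worst-case lattice problems within polynomial factors. In their normalization our frequency is $\sqrt{2\pi d_0}$, which exceeds their threshold $2\sqrt{d_0}$.

**Theorem 7.** *Let $d=\lceil n^a\rceil$ and $\beta=n^{-r}$, for rational $a\in(0,1)$ and $r>(1-a)/2$. Under Assumption 2, every valid polynomial-time test of $H_0^{\rm lin}$ has $\mathrm{Pow}(\phi,\beta)\le\alpha+o(1)$.*

*Proof.* Choose $\delta<\min\{a,\,2r-1+a\}$, and put $\kappa=1/2$ and $\Gamma=2\sqrt{d_0}$. Then (8) holds for large $n$. By Lemma 5, it suffices to reduce the problem in Assumption 2 to the hidden phase problem.

Draw $\varrho$ with the law of $\|\mathcal N(0,\Gamma^2I_d/d)\|$. With probability $1-o(1)$, $\varrho^2\ge d_0$. Append $d-d_0$ independent standard normal coordinates to each $Z_i$, and add $(\varrho^2-d_0)^{1/2}Z_{i,d}$ to its label. Rotate all the covariates by one uniformly random orthogonal matrix. Finally, form $B_i$ and $B_i'$ by adding fresh noises $e_i$ and $e_i'$ to the label.

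Uniform labels yield the unplanted case. Otherwise the label is $s^\top Z_i+\varepsilon_i$, where $s$ has norm $\varrho$ and an independent uniform direction, and is independent of the rotated covariates. This is the planted case, apart from the shifts $\varepsilon_i$. Shifting the density $1+\mathrm c$ by $\varepsilon$ moves it by at most $2|\varepsilon|$ in total variation. The shifts therefore contribute at most $4n\,\mathbb E|\varepsilon_1|\le4/n$. $\square$

### 4.2 Matching within certified strata

For Gaussian covariates it is easy to estimate $\theta$ to within $\sqrt{d/n}$. Validity must hold for every design, however, so the test has to verify from the sample that its fitted score is adequate.

Set
$$\ell=\log n,\qquad N=\lfloor\ell^{-2}\sqrt{n/d}\rfloor,\qquad h=1/N,\qquad J=2N+1,\qquad m=2\lfloor nh/40\rfloor .$$
The test does not reject if $d>n/\ell^{16}$ or $n<\max\{n_0,1/\alpha\}$, where $n_0$ is a universal constant. Otherwise put $\tilde X_i=\Phi(X_i)$, clip each $Y_i$ to $[-1,1]$, and proceed as follows.

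**Step 1: stratify.** Let $\hat\theta$ be the unit vector in the direction of $\sum_{i\le n/2}\tilde X_iZ_i$, chosen arbitrarily if this sum is zero. For $k=-N,\dots,N$, let the stratum $S_k$ consist of the first $m$ indices $i>n/2$ with $\hat\theta^\top Z_i/h\in[k-\frac12,k+\frac12)$. If some stratum cannot be filled, do not reject.

For $i\in S_k$, define $W_i\in\mathbb R^d$ as follows. Its first coordinate is $\hat\theta^\top Z_i/h-k$, and the others are the coordinates of $Z_i$ along an orthonormal basis of $\hat\theta^\perp$.

**Step 2: certify.** Let $S$ be either one stratum or the union of all strata. For $x\in\mathbb R^S$ consider the linear program
$$\|x\|_S=\max_{v\in\mathbb R^d}\Big\{\sum_{i\in S}x_i\,v^\top W_i:\ \sum_{i\in S}|v^\top W_i|\le1\Big\}.\tag{9}$$
Call $S$ *$\epsilon$-balanced* if

- $\|x\|_S\le\epsilon$ for $x=(\tilde X_i)_{i\in S}$, and for the indicator $x$ of any run of consecutive strata in $S$; and
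- $\|x\|_S\le\epsilon^2$ for the indicator $x$ of any single point.

Perform three checks.

(C1) For each $k$, the eigenvalues of $\frac1m\sum_{i\in S_k}W_iW_i^\top$ lie in $[1/20,2]$.

(C2) The union of the strata is $\ell h$-balanced, and each stratum is $\ell^{-3}$-balanced.

(C3) If $mh^2\ge\ell^4$, the average of $\tilde X$ increases by at least $2h/\ell$ from each stratum to the next. If $mh^2<\ell^4$, then $\lambda_{\max}\big(\frac1m\sum_{i\in S_k}H_iH_i^\top\big)\le\ell$ for each $k$, where $H_i=\operatorname{vec}(W_iW_i^\top-I_d)$.

**Step 3: compare.** Split each stratum into pairs $(i,j)$ in order of index. Reject if all checks pass and
$$R:=\frac1{Jm}\sum_{(i,j)}(Y_i-Y_j)(\tilde X_i-\tilde X_j)\ge\ell^5h .$$

The procedure solves polynomially many linear programs and eigenvalue problems. Check (C1) makes the values (9) stable under rounding, and in finite precision we accept an inequality only if it holds after allowing for the rounding error.

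The $\ell_1$ normalization in (9) is what makes the whole range of $d$ accessible. We use the fourth-moment check only when $d^2$ is smaller than the stratum size, whereas (9) stays informative until $d$ is nearly $n$.

**Theorem 8.** *(i) For all $n$ and $d$, this test is valid for $H_0^{\rm lin}$, also conditionally on $(\mathbf Y,\mathbf Z)$.*

*(ii) Fix $L\ge1$. Suppose that $Z\sim\mathcal N(0,I_d)$, $|Y|\le1$ and $\mathbb E[\Phi(X)\mid Z]=g_0(\theta_0^\top Z)$, where $\|\theta_0\|=1$, $0\le g_0'\le L$, and $g_0'\ge1/L$ on $[-2,2]$. If*
$$\operatorname{Cov}\big(\Phi(X),Y\mid Z\big)\ge\sqrt{d/n}\,\log^8n\quad\text{whenever }|\theta_0^\top Z|\le2,\tag{10}$$
*then the power tends to one, uniformly over such laws.*

The proof is in Appendix B.

*Proof of Theorem 1.* Part (i) follows from Theorem 6 and from Theorem 4(i) with $V=2d\log n$, applied along an arbitrary sequence of values of $\theta$. The lower bound in (ii) is Theorem 7.

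For the upper bound in (ii), note that under (2),
$$\mathbb E[\Phi(X)\mid Y,Z]=\Phi\big((\theta^\top Z+\beta Y)/\sqrt2\big).$$
With $\theta_0=\theta/\|\theta\|$, the slope conditions of Theorem 8 hold for a universal $L$. On $|\theta_0^\top Z|\le2$, the covariance in (10) is at least a universal multiple of $\beta$. So (10) holds for large $n$ when $r<(1-a)/2$. $\square$

## 5 Discussion

Isotonicity still makes conditional independence testable when the order is an unknown linear score. Against Gaussian linear alternatives, we have identified the detection exponent, and also its polynomial-time counterpart under Assumption 2. Several questions remain.

- *Logarithmic factors.* Oracle power is attainable when $d\ll\sqrt n/\log^3n$, and effects of order $n^{-1/2}$ are undetectable when $d\gg\sqrt{n\log n}$. What is the optimal power in between?
- *General designs in polynomial time.* Theorem 4 allows arbitrary covariates, while Theorem 8(ii) does not. Is $\sqrt{d/n}$ efficiently attainable for every design?
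- *Several scores.* Monotonicity in two unknown scores gives an unknown partial order. Lemma 3 does not cover this case.
- *Practical calibration.* Can the allowances for bias be replaced by a resampling scheme that remains valid in finite samples?

## A Proofs of results from Section 3

### A.1 Proof of Theorem 4

The tuning gives $\Delta=16n^{-1/2}V\log^2n+o(1)$. Thus $1+\Delta=o(\beta\sqrt n)$ in case (i), and $\Delta=o(1)$ in case (ii). In both cases $(b\lambda)^2\le\Delta/\sqrt n\to0$.

Write $\boldsymbol\mu=(\mu(Z_i))_{i\in[n]}$. By the tail assumptions, $\tilde{\mathbf X}=\mathbf X$ and $\boldsymbol\mu\in\mathcal F$ with probability $1-o(1)$. All inequalities below hold with probability $1-o(1)$.

**Step 1: the weights retain the signal.** Let $y_i=Y_i-\mathbb E[Y_i\mid Z_i]$. Given $\mathbf Z$, Lemma 3 applies to $y$ with $\nu=1$. By Chebyshev's inequality, both $\|y\|^2$ and $\langle y,\mathbf Y\rangle$ equal $nv_Y(1+o_P(1))$. In particular $2/\|y\|\le b$, so $y/\|y\|$ satisfies all the constraints on $w$. Hence
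$$\langle w,\mathbf Y\rangle\ge\sqrt{nv_Y}\,(1-o_P(1)).\tag{11}$$
Since $\|\mathbf Y\|\le\sqrt n$, this also bounds $\|w\|$ away from zero.

**Step 2: the error of the fit.** Apply Lemma 3 to $\boldsymbol\zeta$, whose sub-Gaussian parameter is eventually at most $K$. With $\varrho=\|\hat f-\boldsymbol\mu\|$,
$$\varrho^2\le2\langle\beta\mathbf Y+\boldsymbol\zeta,\hat f-\boldsymbol\mu\rangle\le2\beta\sqrt n\,\varrho+2K\lambda(\varrho+K\lambda).$$
So $\varrho\le2\beta\sqrt n+3K\lambda$. By (3), $\langle w,\hat f-\boldsymbol\mu\rangle\le2b\lambda\beta\sqrt n+\Delta$. Combining these bounds with (11) and $\|w\|_\infty\le b$ gives
$$T\ge\langle w,\boldsymbol\zeta\rangle+\beta\sqrt{nv_Y}\,(1-o_P(1))-\Delta,\qquad\hat\sigma\le\|w\circ\boldsymbol\zeta\|+3b\beta\sqrt n+\Delta.\tag{12}$$

**Step 3: the noise.** The vector $w$ is independent of $\boldsymbol\zeta$, and $\|w\|_\infty\to0$. Therefore $\|w\circ\boldsymbol\zeta\|=\sigma\|w\|+o_P(1)$, and $\langle w,\boldsymbol\zeta\rangle/(\sigma\|w\|)$ is asymptotically standard normal by the Berry–Esseen theorem.

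In case (i), (12) shows that $T-\Delta\ge\beta\sqrt{nv_Y}(1-o_P(1))$ while $\hat\sigma+\Delta=o_P(\beta\sqrt n)$. So $p\to0$ in probability.

In case (ii), by passing to subsequences and using (i), we may assume that $\beta\sqrt n$ is bounded. Since $\|w\|\le1$, (12) shows that the test rejects whenever
$$\frac{\langle w,\boldsymbol\zeta\rangle}{\sigma\|w\|}\ge\bar\Phi^{-1}(\alpha)-\frac{\beta\sqrt{nv_Y}}\sigma+o_P(1).$$
This gives (7). $\square$

### A.2 Proof of Lemma 5

Let $p_0,p_+,p_-$ be the normal densities with variance $1/2$ and means $0,\beta,-\beta$. Put $\bar p=(p_++p_-)/2$, so that $p_\pm(x)=\bar p(x)\{1\pm\tanh(2\beta x)\}$. Let $u(x)$ be $2\kappa^{-2}\tanh(2\beta x)$ clipped to $[-1,1]$. Then $u$ is odd and $\bar p$ is even. Set $\eta=\sqrt{d/n}/(5\Gamma)$.

**Step 1: a family of nulls.** Define $Q_\theta$ as follows. Draw $Z\sim\mathcal N(0,I_d)$ and put $t=\theta^\top Z$. Given $Z$, draw independently

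- $G\sim\mathcal N(0,1/2)$;
- $A$ with density $\bar p(x)\{1+\kappa u(x)\mathrm c(t/\eta)\}$;
- $Y\in\{\pm1\}$ with mean $\kappa\,\mathrm c(t/\eta)$.

Set $X=t+G+A$. Then $X\perp\!\!\!\perp Y\mid Z$.

To verify Assumption 1, it suffices to show that $t+A$ is stochastically increasing in $t$. For a threshold $x_0$, and with $x=x_0-t$,
$$\frac{\partial}{\partial t}\mathbb P\{t+A\ge x_0\mid t\}=\bar p(x)\{1+\kappa u(x)\mathrm c(t/\eta)\}+\frac\kappa\eta\,\mathrm c'(t/\eta)\int_x^\infty\bar pu.\tag{13}$$
The first term is at least $\bar p(x)/2$. For the second, oddness gives
$$0\le\int_x^\infty\bar pu=\int_{|x|}^\infty\bar pu\le\frac1{\kappa^2}\int_{|x|}^\infty(p_+-p_-)=\frac1{\kappa^2}\int_{|x|-\beta}^{|x|+\beta}p_0\le\frac{5\beta}{\kappa^2}\,\bar p(x).$$
The last step uses $p_0\le e^{\beta^2}p_0(|x|-\beta)\le2e^{\beta^2}\bar p(x)$ on the interval of integration.

By (8), the second term of (13) is therefore at most $10\pi\beta\bar p(x)/(\kappa\eta)\le\bar p(x)/2$ in absolute value. So (13) is nonnegative, and $Q_\theta\in H_0^{\rm lin}$. Integrating (13) over $x$ shows that $\mathbb E[X\mid t]$ has slope in $[1/2,3/2]$.

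**Step 2: simulating the linear part without knowing $s$.** Regard $\mathbf Z$ as an $n\times d$ matrix, and consider the auxiliary model
$$\theta\sim\mathcal N(0,I_d/d),\qquad\mathbf G\sim\mathcal N(0,I_n/2),\qquad\mathbf X^0=\mathbf Z\theta+\mathbf G,\tag{14}$$
with $\theta,\mathbf G,\mathbf Z$ independent. Given $(\mathbf Z,\mathbf X^0)$, the law of $\theta$ is $\mathcal N(\bar\theta,\Sigma)$, where
$$\Sigma=(dI_d+2\mathbf Z^\top\mathbf Z)^{-1},\qquad\bar\theta=2\Sigma\mathbf Z^\top\mathbf X^0.$$
With probability at least $1-e^{-n/2}$ we have $\|\mathbf Z\|_{\rm op}\le3\sqrt n$, and then $\Sigma\succeq I_d/(19n)$. Outside this event the map returns arbitrary data. On it, the map does the following.

1. Draw $\mathbf X^0$ from its conditional law given $\mathbf Z$ in (14).
2. Draw $\theta^\circ\sim\mathcal N\big(\bar\theta,\ \Sigma-I_d/(25n)\big)$.
3. Add $Z_i^\top\theta^\circ/\eta$ to both $B_i$ and $B_i'$, obtaining $\tilde B_i$ and $\tilde B_i'$.
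4. Independently draw $A_i$ with density $\bar p\,\{1+u\,\mathrm c(\tilde B_i)\}$ and $Y_i\in\{\pm1\}$ with mean $\mathrm c(\tilde B_i')$.
5. Return $(X_i^0+A_i,\,Y_i,\,Z_i)_{i\in[n]}$.

**Step 3: the planted case.** Put $\theta=\theta^\circ+\eta s$. The vector $\eta s\sim\mathcal N(0,I_d/(25n))$ is independent of $(\mathbf Z,\mathbf X^0,\theta^\circ)$. Hence, given $\mathbf Z$, the pair $(\theta,\mathbf X^0)$ has exactly the law (14).

Modulo one, $\tilde B_i=\theta^\top Z_i/\eta+e_i$ and $\tilde B_i'=\theta^\top Z_i/\eta+e_i'$. Since $\mathbb E\,\mathrm c(\varphi+e_i)=\kappa\,\mathrm c(\varphi)$, averaging over $e_i$ and $e_i'$ gives $A_i$ and $Y_i$ the independent laws of Step 1. The output is thus within $e^{-n/2}$ in total variation of a mixture of the laws $Q_\theta^n$. A valid test rejects it with probability at most $\alpha+o(1)$.

**Step 4: the unplanted case.** The shifted phases are still independent and uniform, and are independent of $(\mathbf Z,\mathbf X^0)$. So the pairs $(A_i,Y_i)$ are independent of each other and of $(\mathbf Z,\mathbf X^0)$, with density
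$$\int_0^1\bar p(x)\{1+\kappa u(x)\mathrm c(\varphi)\}\,\frac{1+y\kappa\,\mathrm c(\varphi)}2\,d\varphi=\frac{\bar p(x)}2\Big\{1+\frac{y\kappa^2u(x)}2\Big\}.$$
For $y=\pm1$ this equals $p_\pm(x)/2$ wherever $u$ is not clipped, and in particular for $|x|\le\kappa^2/(4\beta)$. By (8) this range contains $|x|\le80\sqrt{\log n}$, whose complement has $\bar p$-probability $o(1/n)$.

Up to $o(1)$ in total variation, we may therefore take $Y_i$ uniform and $A_i\mid Y_i\sim\mathcal N(\beta Y_i,1/2)$. The output is then the mixture of $P_{\theta,\beta}^n$ over $\theta\sim\mathcal N(0,I_d/d)$. Since $\mathbb P\{1/2\le\|\theta\|\le2\}\to1$, the test rejects with probability at least $\mathrm{Pow}(\phi,\beta)-o(1)$. $\square$

## B Proofs of results from Section 4

We may assume that $n\ge n_0$ is large and that $d\le n/\ell^{16}$. In part (ii) of Theorem 8 the latter follows from (10). Then
$$\ell^2\sqrt{d/n}\le h\le2\ell^2\sqrt{d/n}\le2\ell^{-6},\qquad2\le hJ\le3,\qquad J\le\sqrt n,\qquad m\asymp nh .$$
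We write $\operatorname{av}_k$ for the average over $i\in S_k$.

### B.1 Proof of Theorem 8(i)

Condition on $\mathbf Y$, $\mathbf Z$ and the first half of $\mathbf X$, and suppose that all strata are filled. Under the null, the $\tilde X_i$ in the strata are independent, with means
$$f_i=g(a_0k+t_i),\qquad t_i=v^\top W_i\qquad(i\in S_k).$$
Here $g:\mathbb R\to[0,1]$ is nondecreasing, and $a_0\in\mathbb R$ and $v\in\mathbb R^d$ express the true score in the new coordinates. Put $\xi_i=\tilde X_i-f_i$, and define
$$D_k=\operatorname{av}_k|f_i-g(a_0k)|,\qquad\omega_k=\operatorname{av}_k|t_i|,\qquad E_k=\operatorname{av}_k\,t_i\{f_i-g(a_0k)\}.$$
Every term of $E_k$ is nonnegative, because $g$ is monotone. Let $D,\Omega,E$ be the sums of these quantities over $k$. We show that the checks force $D\le C\ell^4$ for a universal $C$.

**Step 1: the noise.** By Hoeffding's inequality, the following hold together with probability at least $1-1/n\ge1-\alpha$.

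- For $S$ equal to any stratum or to their union, $-\sum_S\xi_it_i\le(\ell\sum_St_i^2)^{1/2}$. Each of these fails with probability at most $n^{-2}$.
- If $mh^2\ge\ell^4$, then $|\operatorname{av}_k\xi_i|\le h/(2\ell)$ for all $k$. Each of these fails with probability at most $2e^{-\ell^2/2}$.
- $R$ exceeds its conditional mean by at most $h$. This fails with probability at most $e^{-Jmh^2/2}$, and $Jmh^2\gtrsim\ell^4$.

Assume from now on that these hold and that all checks pass. The rest of the argument is deterministic.

**Step 2: consequences of balance.** Suppose that $S$ is $\epsilon$-balanced. The condition on single points gives $\max_S|t_i|\le\epsilon^2\sum_S|t_i|$, and so $(\sum_St_i^2)^{1/2}\le\epsilon\sum_S|t_i|$.

The sequence $k\mapsto g(a_0k)$ is monotone with values in $[0,1]$, so it is an average of indicators of runs, possibly empty. Writing $f_i=\tilde X_i-\xi_i$, we obtain
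$$\sum_{S_k\subseteq S}E_k\le(2+\sqrt\ell)\,\epsilon\sum_{S_k\subseteq S}\omega_k .$$
By (C2), it follows that
$$E\le\ell^2h\,\Omega,\qquad E_k\le\ell^{-2}\omega_k.\tag{15}$$

Balance also gives $|\operatorname{av}_kt_i|\le\omega_k/2$. So the positive and negative parts of $t_i$ each have average at least $\omega_k/4$.

Within a stratum, $(t_i)_+$ and $\{f_i-g(a_0k)\}_+$ are similarly ordered, and so are the two negative parts. Applying Chebyshev's sum inequality to each pair and adding yields
$$\omega_kD_k\le4E_k.\tag{16}$$
Since $\omega_k=0$ implies $D_k=0$, (15) and (16) give $D_k\le4\ell^{-2}$ for every $k$.

**Step 3: the case $mh^2<\ell^4$.** If $v=0$ then $D=0$. Otherwise rescale the score, and $g$ with it, so that $\|v\|=1$.

By (C3), $\operatorname{av}_k(t_i^2-1)^2\le\ell$, so $\operatorname{av}_kt_i^4\le4\ell$. By (C1) and Hölder's inequality,
$$\sqrt2\ge\omega_k\ge\frac{(\operatorname{av}_kt_i^2)^{3/2}}{(\operatorname{av}_kt_i^4)^{1/2}}\ge\frac1{180\sqrt\ell}.$$
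Then (15) and (16) give $D\le4E/\min_k\omega_k\le C\ell^{5/2}$.

**Step 4: the case $mh^2\ge\ell^4$.** Here the $\omega_k$ need not be comparable, and we use the observed slope instead.

By (C3) and Step 1, $\operatorname{av}_kf_i$ increases by at least $h/\ell$ from each stratum to the next. Thus, for $k\le k'$,
$$g(a_0k')-g(a_0k)\ge(k'-k)h/\ell-D_k-D_{k'}.\tag{17}$$
When $k'-k=N$, the right side is at least $1/(2\ell)$. In particular $a_0>0$, and we rescale so that $a_0=1$. Put
$$D_k^*=\sum_{k'}\frac{D_{k'}}{1+|k'-k|},$$
so that $D_k\le D_k^*$ and $\sum_kD_k^*\le2\ell D$.

Fix $k\le0$ and $i\in S_k$ with $t_i>0$. If $t_i>N$, then $f_i-g(k)\ge1/(2\ell)$, so
$$t_i\le2\ell\,t_i\{f_i-g(k)\}.$$
If $t_i\le N$, then $f_i\ge g(k')$ for $k'=k,\dots,k+\lfloor t_i\rfloor$. Averaging (17) over these $k'$ gives
$$f_i-g(k)\ge\frac{(t_i-1)h}{2\ell}-2D_k^*.$$
Combining the two cases and averaging over the stratum,
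$$\frac{\omega_k}4\le\operatorname{av}_k(t_i)_+\le1+\frac{6\ell}hD_k^*+2\ell E_k .$$
For $k>0$ the same bound on $\omega_k/4$ follows by using the negative parts and the strata to the left. Summing over $k$,
$$\Omega\le4J+48\ell^2D/h+8\ell E .$$
Insert this in (15). Since $8\ell^3h\le1/2$, we get
$$E\le24\ell^2+96\ell^4D.\tag{18}$$

There is also an inequality in the other direction. For any integer $j\ge1$, considering $|t_i|\le j$ and $|t_i|>j$ separately gives
$$|f_i-g(k)|\le g(k+j)-g(k-j)+t_i\{f_i-g(k)\}/j .$$
Average within strata and sum over $k$. The first part telescopes, so $D\le2j+E/j$. With $j=\lceil192\ell^4\rceil$, (18) gives $D\le2j+1+D/2$. Hence $D\le C\ell^4$.

**Step 5: conclusion.** Since $|Y_i-Y_j|\le2$, the conditional mean of $R$ is at most $2D/J\le hD$. Thus $R\le(C\ell^4+1)h<\ell^5h$, and the test does not reject. $\square$

### B.2 Proof of Theorem 8(ii)

Constants may now depend on $L$.

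**Step 1: the strata.** Gaussian integration by parts gives $\mathbb E[\tilde XZ]=\mathbb E[g_0'(\theta_0^\top Z)]\,\theta_0$, and the scalar factor is bounded below. Since $\mathbb E\|\tilde XZ\|^2\le d$, we have $\|\hat\theta-\theta_0\|=O_P(\sqrt{d/n})$.

Condition on a first half for which $\|\hat\theta-\theta_0\|\le h$. The interval defining each stratum has probability at least $h/8$, so all strata are filled with probability $1-o(1)$.

Given which indices are retained in each stratum, the retained observations are independent. The first coordinate of $W_i$ has density $1+O(h)$ on $[-\frac12,\frac12)$, and the other coordinates are independent standard normals. For $i\in S_k$, the conditional $L_2$ norm of $\theta_0^\top Z_i-kh$ is $O(h)$. Consequently
$$\|\mathbb EW_i\|=O(h),\qquad\|\mathbb E[\tilde X_iW_i]\|=O(h).\tag{19}$$

**Step 2: checks (C1) and (C2).** The vectors $W_i$ and $\tilde X_iW_i$ have bounded sub-Gaussian norm, and $d+\ell=o(m)$. The usual net argument (Vershynin, 2018, Chapter 4) and a union bound show that, with probability $1-o(1)$:

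- each stratum's second-moment matrix is within $o(1)$ of $\operatorname{diag}(1/12,1,\dots,1)$ in operator norm;
- $\max_i\|W_i\|\le C\sqrt{d+\ell}$;
- over every run $S$ of strata, the centered sums of $W_i$ and of $\tilde X_iW_i$ have norm at most $C\sqrt{|S|(d+\ell)}$.

The first statement gives (C1).

For unit $v$, the Paley–Zygmund inequality gives $\mathbb E\min\{|v^\top W_i|,1\}\ge2c_1$ for a constant $c_1>0$. By symmetrization and contraction, the supremum over unit $v$ of the deviation of $\operatorname{av}_k\min\{|v^\top W_i|,1\}$ from its mean has expectation $O(\sqrt{d/m})$. The bounded differences inequality then shows that, with probability $1-o(1)$,
$$\operatorname{av}_k|v^\top W_i|\ge c_1\|v\|\quad\text{for all }k\text{ and }v.$$
It follows that $\|x\|_S\le\|\sum_Sx_iW_i\|/(c_1|S|)$.

By (19), this is $O\big(h+\sqrt{(d+\ell)/|S|}\big)$ for $x=\tilde X$ and for indicators of runs. For single points it is $O(\sqrt{d+\ell}/|S|)$. For the union of the strata, these bounds are $o(\ell h)$ and $o(\ell^2h^2)$. For one stratum, they are $o(\ell^{-3})$ and $o(\ell^{-6})$. So (C2) holds.

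**Step 3: check (C3).** Suppose first that $mh^2\ge\ell^4$. The function $\bar g(x)=\mathbb E[\tilde X\mid\hat\theta^\top Z=x]$ has derivative between two positive constants on $[-3/2,3/2]$. The expected average in stratum $k$ is
$$\int_{-1/2}^{1/2}\bar g(kh+hu)\,du+O(h^2).$$
Consecutive expected averages therefore differ by at least a constant multiple of $h$. By Hoeffding's inequality, all sampling errors are at most $h/(2\ell)$ with probability $1-o(1)$. So the check passes.

Suppose next that $mh^2<\ell^4$. Then $d^2\le n^2h^4/\ell^8\lesssim m^2h^2/\ell^8\le m/\ell^4$, so $(d+\ell)^2=o(m)$.

The coordinates of $W_i$ are independent, the first is bounded, and the rest are standard normal. Expanding the quadratic form gives $\mathbb E\langle W_iW_i^\top-I_d,A\rangle^2\le C\|A\|_F^2$ for every matrix $A$. That is, $\lambda_{\max}(\mathbb EH_iH_i^\top)\le C$.

Replace $H_i$ by zero when $\|W_i\|>C\sqrt{d+\ell}$. By Step 2 this changes nothing with probability $1-o(1)$, and it ensures that $\|H_i\|^2/m\le1$.

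We now use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite $q\times q$ matrices of norm at most one, whose expected sum has norm at most $\mu\le t$, the sum has norm at least $t$ with probability at most $q(e\mu/t)^t$. So the check fails with probability at most $Jd^2(eC/\ell)^\ell+o(1)=o(1)$.

**Step 4: the statistic.** With probability $1-o(1)$, every $i\in S_k$ satisfies $|\theta_0^\top Z_i-kh|\le3h\sqrt\ell$, and hence $|\theta_0^\top Z_i|\le2$. Condition on such a $\mathbf Z$.

For a pair $(i,j)$, the mean of $(Y_i-Y_j)(\tilde X_i-\tilde X_j)$ is the sum of the two conditional covariances, plus the product of the differences of the conditional means. By (10), this is at least $2\ell^8\sqrt{d/n}-12Lh\sqrt\ell$. The pairs are independent and their terms are bounded, so
$$R\ge\ell^8\sqrt{d/n}-6Lh\sqrt\ell-O_P(n^{-1/2}).$$
Since $\ell^5h\le2\ell^7\sqrt{d/n}$, the test rejects with probability $1-o(1)$. All the bounds depend on the law only through $L$, which gives the uniformity. $\square$
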